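# How Many Stages Does a Personal Vote Save? Optimal Federated Boosting with Client-Specific Ensemble Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated ensembles train a sequence of models jointly and let each client combine them with its own coefficients. The existing bias analysis of progressive ensembles assumes that every stage has an edge on every client, although a stage is trained only to do well on average. We ask how many stages are needed to fit every client when only an average edge $\gamma$ is guaranteed. For $K$ clients with $n$ samples each, the answer is, up to absolute constants,
$$\min\Big\{Kn,\ \frac{\log(1+\gamma\sqrt n)}{\gamma^2}+\frac{\log(1+\gamma K)}{\gamma}\Big\}.$$
Personal coefficients therefore save a factor $1/\gamma$ in the dependence on $K$, compared with pooled AdaBoost and with the known bound for multitask boosting. We also determine what a limited amount of personalization achieves. If $n\ge\gamma^{-3}\log K$, then $b$ personal bits divide the term $\log K/\gamma^2$ by a factor of order $\min\{1+b/\log n,\,1/\gamma\}$, and no more. Sparse personal corrections attain this saving, whereas a shared low-rank parameterization saves nothing until its rank is of order $\log K/\log\log K$.

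**Keywords:** Personalized Federated Learning, Boosting, Round Complexity, Lower Bounds

## 1. Introduction

In federated learning, clients train a model together while their data stay local [1]. When the local distributions differ, it is common to share one part of the model and keep the rest personal [2]. Emrani, Najafi and Motahari [3] combine this design with boosting. Their method, PPFE, trains $T$ stage models in sequence, each with a shared body and personal heads. Every client reweights its own samples between stages and finally combines the stage models with its own coefficients $\beta_k^{(1)},\dots,\beta_k^{(T)}$. We call this vector the client's *vote*.

The number of stages governs the cost of such a method. Each stage is a federated training run, adds a forward pass at test time, and adds a shared body to the generalization bound of [3]. To control the bias, that is, the training error, [3] applies the AdaBoost bound to each client separately. This requires every stage to have an edge on every client. The stage objective, however, is an average over clients.

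The difference matters even under exact optimization. Suppose one model has margin $1$ on half of the clients and $0$ on the others, while a second has margin $1/4$ everywhere. With equal client weights, the first model has the larger average edge under all sample weights. It is selected at every stage, and half of the clients are never fitted.

The server must therefore weight clients as well as samples. It could pool all samples and run AdaBoost, which fits everyone with one common vote in $O(\log(Kn)/\gamma^2)$ stages. This raises the question studied here: *do personal votes save any stages, and how much personal capacity does the saving require?*

### 1.1 Our Contribution

We assume that, for any weights on clients and samples, a stage achieves weighted average edge at least $\gamma$. We then give three answers.

First, we determine the optimal number of stages for all $K$, $n$ and $\gamma\le1/4$ (Theorem 2). With fixed $n$ and large $K$, it has order $\log K/\gamma$, against $\log K/\gamma^2$ for a common vote. The saving does not require a huge federation: for $K=n=1/\gamma$, the two orders are $\gamma^{-3/2}$ and $\gamma^{-2}$.

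Second, we determine the tradeoff between stages and personal capacity (Theorem 3). If $n\ge\gamma^{-3}\log K$ and each vote is specified by $b$ bits, the optimal number of stages has order
$$\frac{\log n}{\gamma^2}+\frac{\log K}{\gamma}+\frac{\log K}{\gamma^2\,(1+b/\log n)}.$$
The lower bound for the last term extends to very large families of nonlinear combination rules.

Third, we show that the number of personal parameters does not determine the saving (Theorem 4). Corrections on a client-specific support can save a factor $1/\gamma$ in cases where a shared subspace of much larger dimension saves nothing.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithm, Section 5 states the guarantees, and Section 6 concludes. All proofs are in Appendix A.

## 2. Related Works

### 2.1 The Number of Rounds in Boosting

AdaBoost [4] and boost-by-majority [5] fit $N$ samples in $O(\log N/\gamma^2)$ rounds. Freund [5] and Klein and Young [6] proved corresponding lower bounds. Grønlund, Larsen and Mathiasen [7] showed that $\Theta(\log(Nv^2)/v^2)$ hypotheses are needed to approach the best margin within $v$. The first term of our formula has this form when $n$ is large.

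Two approaches avoid the $1/\gamma^2$ rate by changing the problem. Alon, Gonen, Hazan and Moran [8] use $O(\log N/\gamma)$ rounds with an unrestricted combination rule, which in general is a lookup table for the sample. Prairie and Tan [9] restrict the concept class and call the weak learner on a product domain. Our upper bounds use linear votes and only reweight the given samples.

### 2.2 Boosting Across Clients and Tasks

Distributed boosting [10] simulates a pooled booster. Collaborative PAC learning [11, 12] puts multiplicative weights on clients and studies sample complexity. Clustered methods [13, 14] serve many clients with a few models, as our $b$-bit votes do.

The closest work is the simultaneous boosting algorithm of Bairaktari, Blanc, Tan, Ullman and Zakynthinou [15], which already uses shared hypotheses and task-specific coefficients. It assumes that the weighted mean of the *squared* edges is at least $\Gamma$, and fits all samples in $O(\log(Kn)/\Gamma)$ rounds. An average edge $\gamma$ implies this assumption with $\Gamma=\gamma^2$, so the resulting bound equals the pooled one. Our improvement uses the stronger assumption on the average itself. This is necessary: the first adversary in the proof of Theorem 2 has edges in $\{0,1\}$, and so forces $\Omega(\log(1+\Gamma K)/\Gamma)$ rounds under their assumption.

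To our knowledge, neither the optimal dependence on $K$ under an average edge nor its tradeoff with personal capacity has been determined before.

## 3. Preliminaries

Let $[n]=\{1,\dots,n\}$, let $\Delta_n$ be the probability simplex, and let $\mathbf 1$ be the all-ones vector. Logarithms are natural. The symbols $\asymp$, $\lesssim$, $O$ and $\Omega$ hide absolute constants. Throughout, $0<\gamma\le1/4$.

Client $k\in[K]$ holds $n$ samples $(X_i^{(k)},y_i^{(k)})$ with labels in $\{\pm1\}$. A *stage model* gives each client a predictor $h_k=g_{\phi_k}\circ f_\psi$ with values in $[-1,1]$. It enters the analysis only through its margin vectors
$$u_k=\big(y_i^{(k)}h_k(X_i^{(k)})\big)_{i\in[n]}\in[-1,1]^n .$$

At stage $t$, a *booster* chooses client weights $q^{(t)}\in\Delta_K$ and sample weights $\omega_k^{(t)}\in\Delta_n$. A *$\gamma$-weak learner* returns a stage model whose edges $e_{k,t}=\langle\omega_k^{(t)},u_k^{(t)}\rangle$ satisfy
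$$\sum_{k}q_k^{(t)}e_{k,t}\ge\gamma. \tag{1}$$
Subject to (1), its reply is arbitrary and may depend on the history. For equal client weights and the loss $(1-yh)/2$, maximizing the left side of (1) is the stage objective of PPFE.

A vote $\beta_k\in\mathbb R^T$ *fits* client $k$ if every coordinate of $\sum_t\beta_k^{(t)}u_k^{(t)}$ is positive. Let $T^*(K,n,\gamma)$ be the least $T$ for which some booster fits all clients, on all data and against every $\gamma$-weak learner. Define $T_b^*(K,n,\gamma)$ in the same way, allowing at most $2^b$ distinct votes. These may be chosen after the last stage. A common vote corresponds to $T_0^*(K,n,\gamma)=T^*(1,Kn,\gamma)$.

The budget $b$ counts only the vote, and our upper bounds allow any heads inside the stage models. The lower bounds need no heads, because on distinct inputs any margin vectors are realized by one common function.

## 4. Proposed Method

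Pooled boosting moves client weights and sample weights at the same rate, of order $\gamma$. We let the client weights move $m$ times faster and use the personal votes to pay for this.

### 4.1 Client Reweighting

The server multiplies the weight of client $k$ by $1-\theta e_{k,t}$, where $\theta=m\gamma$. This is the Prod update of Cesa-Bianchi, Mansour and Stoltz [16]. By Lemma 3, every client then satisfies
$$\sum_{s\le t}\big(e_{k,s}+\theta e_{k,s}^2\big)\ge\gamma t-\frac{\log K}{\theta}\qquad\text{for all }t. \tag{2}$$

### 4.2 Personal Votes

For a common vote, the quadratic term in (2) is an error term, and controlling it forces $\theta\lesssim\gamma$. A client with its own vote can count this term as progress. It raises the coefficient of a stage on which its edge was positive and lowers the coefficient otherwise.

> **Algorithm 1: Two-rate federated boosting**
>
> **Input:** edge $\gamma$ and personalization level $m\in[1,1/(2\gamma)]$.
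>
> 1. Set $\theta=m\gamma$, $\eta=\gamma/16$ and $T=\lceil128\gamma^{-2}(\log n+m^{-1}\log K)\rceil$. Set $W_k=1$ and let $\omega_k$ be uniform.
> 2. For $t=1,\dots,T$:
>    - Call the weak learner with $q_k\propto W_k$ and the sample weights $\omega_k$.
>    - Client $k$ sets $\alpha_{k,t}=1+2\theta e_{k,t}$, multiplies $\omega_{k,i}$ by $\exp(-\eta\,\alpha_{k,t}u_{k,i}^{(t)})$, and renormalizes.
>    - The server multiplies $W_k$ by $1-\theta e_{k,t}$.
> 3. Let $\tau_k$ be the first $t$ with $\sum_{s\le t}\alpha_{k,s}e_{k,s}\ge\gamma T/2$.
>
> **Output:** $\beta_k^{(t)}=\alpha_{k,t}$ for $t\le\tau_k$, and $\beta_k^{(t)}=0$ afterwards.

### 4.3 Computational and Communication Complexity

**Cost per stage.** Beyond training and evaluating the stage model, each client performs $O(n)$ operations and reports one scalar.

**Variants.** The sparse votes of Theorem 4 are obtained by sampling coordinates. The $b$-bit votes of Theorem 3 require a search through a random codebook. For small $n$, Theorem 2 replaces the local update by a strategy defined through backward induction. We do not claim that these last two variants are efficient.

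## 5. Theoretical Guarantees

### 5.1 Unrestricted Votes

Let $\mathbf 1_\tau\in\mathbb R^T$ be the indicator of the first $\tau$ stages.

**Theorem 1 (Guarantee for Algorithm 1).** *Let $n\ge2$. For every client, $\tau_k$ exists, and the output has the form $\beta_k=\mathbf 1_{\tau_k}+a_k\in[0,2]^T$, where*
$$\|a_k\|_2^2\le4m\gamma^2T\qquad\text{and}\qquad\min_i\sum_t\beta_k^{(t)}u_{k,i}^{(t)}\ge\frac{\gamma T}{4}.$$

In particular, $m=1/(2\gamma)$ gives every sample a normalized margin of at least $\gamma/8$ in $O(\log n/\gamma^2+\log K/\gamma)$ stages.

**Theorem 2 (Optimal number of stages).** *For all $K,n\ge1$,*
$$T^*(K,n,\gamma)\asymp\min\Big\{Kn,\ \frac{\log(1+\gamma\sqrt n)}{\gamma^2}+\frac{\log(1+\gamma K)}{\gamma}\Big\}.$$

The three quantities have separate origins.

- The term $\log(1+\gamma\sqrt n)/\gamma^2$ is the cost of local fitting. For $n\le\gamma^{-2}$ it has order $\sqrt n/\gamma$.
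- The term $\log(1+\gamma K)/\gamma$ is the cost of reaching every client when each stage helps only a $\gamma$ fraction of those still waiting.
- The bound $Kn$ comes from serving the clients one at a time.

### 5.2 Votes of Limited Capacity

In this subsection we assume
$$K\ge3\qquad\text{and}\qquad n\ge\gamma^{-3}\log K. \tag{3}$$

**Theorem 3 (Stages versus personal bits).** *Under (3), for every integer $b\ge0$,*
$$T_b^*(K,n,\gamma)\asymp\frac{\log n}{\gamma^2}+\frac{\log K}{\gamma}+\frac{\log K}{\gamma^2(1+b/\log n)}.$$

Thus the first $O(\log n)$ bits save only a constant factor. After that, the last term falls in inverse proportion to $b$, and $O(\gamma^{-1}\log n)$ bits are as good as an unrestricted vote.

**Theorem 4 (Sparse versus low-rank votes).** *Assume (3).*

*(a) For $1\le m\le1/(2\gamma)$, all clients can be fitted in $O(\gamma^{-2}(\log n+m^{-1}\log K))$ stages by votes $\mathbf 1_{\tau_k}+\hat a_k$, where $\hat a_k$ has at most $\lceil256m\log n\rceil$ nonzero entries.*

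*(b) Let $r\ge1$ satisfy $r\log(r+1)\le(\log K)/48$. If all votes must lie in one subspace of dimension at most $r$, then $\Omega(\log(Kn)/\gamma^2)$ stages are necessary. This holds even if the subspace is chosen after the last stage.*

For example, let $\log K\approx\gamma^{-2}$ and $n\approx\gamma^{-5}$. Then $O(\gamma^{-1}\log(1/\gamma))$ sparse corrections attain the optimal order $\gamma^{-3}$. A shared subspace of dimension $c\gamma^{-2}/\log(1/\gamma)$, for a small constant $c$, still needs order $\gamma^{-4}$.

**Remark 1 (Parameter count).** The generalization bounds of [3] see a complexity reduction only through the number of remaining parameters. Theorem 4 shows that, at the ensemble layer, the bias depends on more than this number. Part (b) covers a shared linear bottleneck and also a sparsity mask common to all clients.

**Remark 2 (Nonlinear rules).** When the last term of Theorem 3 dominates by a large enough constant factor, it is a lower bound for any prescribed family of at most $\exp(K^{1/4})$ combination rules (Proposition 1).

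**Remark 3 (Scope).** All statements concern training error. The margins in Theorem 1 can be used in standard generalization bounds, but for $n<\gamma^{-2}$, Theorem 2 should be read as a statement about interpolation. The savings in Theorems 3 and 4 exceed a constant factor only when $\log K\gg\log n$.

## 6. Conclusion

Under an average edge, client-specific ensemble coefficients reduce the cost of a large federation from $\log K/\gamma^2$ to $\log K/\gamma$ stages. We determined the optimal number of stages for all parameters and, under (3), its dependence on the number of personal bits. Two questions remain open: the bit tradeoff when (3) fails, and the exact dependence on the rank beyond the range of Theorem 4(b).

## Appendix A. Theoretical Analysis: Complete Proofs

Section A.1 collects standard facts, Section A.2 develops three tools, and Section A.3 proves the theorems.

### A.1 Preliminaries

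**Fact 1 (Gordan's alternative).** No linear combination of $u^{(1)},\dots,u^{(T)}\in\mathbb R^n$ has all coordinates positive if and only if some $\omega\in\Delta_n$ is orthogonal to all of them.

**Fact 2 ($\varepsilon$-nets [17]).** Consider a probability distribution on a finite set, a family of subsets of VC dimension at most $d$, and $0<\varepsilon\le1/2$. Some $O((d/\varepsilon)\log(1/\varepsilon))$ points meet every member of the family that has probability at least $\varepsilon$.

**Fact 3 (Borell's reverse hypercontractivity [18, Theorem 3.2]).** For $f\ge0$ on $\{\pm1\}^T$, let $\mathsf N_\rho f(s)=\mathbb Ef(s_1z_1,\dots,s_Tz_T)$, where the $z_t$ are independent signs of mean $\rho\ge0$. If $p'\le p<1$ and $\rho^2\le(1-p)/(1-p')$, then $\|\mathsf N_\rho f\|_{p'}\ge\|f\|_p$ under the uniform measure.

**Lemma 1 (Change of measure).** *If $Q\ll P$, then every event $E$ satisfies $P(E)\ge Q(E)^2/\,\mathbb E_Q[dQ/dP]$. The denominator equals*

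- *$e^{\|a\|_2^2}$ if $Q=\mathcal N(a,I)$ and $P=\mathcal N(0,I)$;*
- *$(1-\sigma^2)^{-N}$ if $Q$ and $P$ consist of $N$ independent signs with means $0$ and $\sigma$, respectively.*

*Adjoining the same independent randomness to $P$ and $Q$ leaves it unchanged.*

*Proof.* Apply Cauchy–Schwarz to $Q(E)=\mathbb E_P[1_E\,dQ/dP]$. Both denominators factor over coordinates and are computed directly. ∎

**Lemma 2 (Conditioned seeds).** *Let $\nu$ be a distribution on a finite set of seeds. Suppose each query determines a function $X\le1$ of the seed with $\mathbb E_\nu X=2\gamma$. Let the weak learner draw its seed from $\nu$ conditioned on $X\ge\gamma$. Then, against any booster, an event determined by the $T$ seeds has at most $\gamma^{-T}$ times its probability under $\nu^{\otimes T}$.*

*Proof.* We have $2\gamma\le\gamma+\nu(X\ge\gamma)$, so $\nu(X\ge\gamma)\ge\gamma$. Given any history, the next seed therefore has law at most $\nu/\gamma$. ∎

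### A.2 Special Tools for Federated Boosting

**Lemma 3 (Client weights).** *Let $0<\theta\le1/2$, and let $[K]\supseteq A_1\supseteq A_2\supseteq\cdots$ be nonempty. Suppose $q^{(t)}$ is supported on $A_t$ and is proportional there to $\prod_{s<t}(1-\theta e_{k,s})$. Then, for any choice of sample weights,*
$$\sum_{k\in A_t}\exp\Big(-\theta\sum_{s\le t}(e_{k,s}+\theta e_{k,s}^2)\Big)\le Ke^{-\theta\gamma t}.$$

*Proof.* By (1), each stage multiplies the total unnormalized weight of the active clients by at most $1-\theta\gamma$. Removing clients only lowers this total. Now use $1-x\ge e^{-x-x^2}$ for $|x|\le1/2$. ∎

The next lemma bounds the total edge a client can receive while it remains unfitted. Keeping the weights orthogonal to all earlier margin vectors is the totally corrective idea of [19]. The proof combines the minimax method of online learning [20] with Maurey sampling [21] at several scales.

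**Lemma 4 (Local game).** *Let $1\le\ell\le n$ and $\mathcal P_1=\Delta_n$. In round $t\le\ell$, a player picks $\omega_t\in\mathcal P_t$. An opponent then picks $u_t\in[-1,1]^n$ such that $\mathcal P_{t+1}=\mathcal P_t\cap u_t^\perp$ is nonempty. The player can guarantee*
$$\sum_t|\langle\omega_t,u_t\rangle|\le C_0\sqrt{\ell\log(en/\ell)},\qquad C_0=2500.$$

*Proof.* **Stage i) Passing to a random opponent.** Define $V_0=0$ and
$$V_s(\mathcal P)=\min_{\omega\in\mathcal P}\ \sup_{u}\big[\,|\langle\omega,u\rangle|+V_{s-1}(\mathcal P\cap u^\perp)\big],$$
where $u$ ranges over the legal moves. The supremum is a Lipschitz function of $\omega$, so the minimum is attained. The player can guarantee $V_\ell(\Delta_n)$.

Fix $\epsilon>0$. Every $\omega\in\mathcal P$ has a reply with payoff greater than $V_s(\mathcal P)-\epsilon$. By compactness, finitely many replies serve all $\omega$. The payoff is convex in $\omega$, so the minimax theorem gives a distribution on these replies with expected payoff at least $V_s(\mathcal P)-\epsilon$ against every $\omega\in\mathcal P$.

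Using these distributions in turn produces a random sequence $u_1,\dots,u_\ell$ with finitely many outcomes. Let $\mu_t$ be the law of $u_t$ given the past. For each outcome choose $\omega^*\in\mathcal P_{\ell+1}$. Since $\omega^*\in\mathcal P_t$ for every $t$,
$$V_\ell(\Delta_n)-\ell\epsilon\le\mathbb E\sum_t\min_{\omega\in\mathcal P_t}\int|\langle\omega,u\rangle|\,d\mu_t(u)\le\mathbb E\sum_t\int|\langle\omega^*,u\rangle|\,d\mu_t(u). \tag{4}$$

**Stage ii) One scale.** For $a>0$, put $N(a)=\sum_t\mu_t\{u:|\langle\omega^*,u\rangle|\ge a\}$. Let $M$ be an integer with $\delta:=2e^{-Ma^2/8}\le1/2$. Let $\mathcal G_M$ be the set of averages of $M$ vertices of $\Delta_n$, with repetition allowed, so that $|\mathcal G_M|\le(e+en/M)^M$. For $v\in\mathcal G_M$, define
$$B_v=\{u:|\langle v,u\rangle|\ge a/2\},\qquad Y_v=\sum_t\Big(\tfrac12\mu_t(B_v)-1\{u_t\in B_v\}\Big).$$
Since $1-(1-e^{-1})p\le e^{-p/2}$ for $p\in[0,1]$, successive conditioning gives $\mathbb Ee^{Y_v}\le1$. Hence $\mathbb E\max_vY_v\le\log|\mathcal G_M|$.

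Now fix an outcome, and let $v$ be the average of $M$ independent vertices drawn from $\omega^*$. Because $\langle\omega^*,u_t\rangle=0$, Hoeffding's inequality shows that $u_t\in B_v$ with probability at most $\delta$. Likewise, any $u$ with $|\langle\omega^*,u\rangle|\ge a$ lies in $B_v$ with probability at least $1/2$. Averaging over $v$ gives $\max_vY_v\ge N(a)/4-\ell\delta$. Therefore
$$\mathbb EN(a)\le4M\log(e+en/M)+4\ell\delta. \tag{5}$$

**Stage iii) Summing the scales.** Put $L=\log(en/\ell)\ge1$ and $a_j=2^j\sqrt{L/\ell}$ for $j\ge0$. When $a_j\le1$, take $M=\lceil16(j+1)/a_j^2\rceil$. Then
$$M\le\frac{17(j+1)}{a_j^2},\qquad\delta\le\frac{4^{-j}}2,\qquad\log\Big(e+\frac{en}M\Big)\le\log(2\cdot4^je^{2L})\le3(j+1)L.$$
By (5), $\mathbb EN(a_j)\le206(j+1)^24^{-j}\ell$. Every $x\in[0,1]$ satisfies $x\le a_0+\sum_{j:\,a_j\le1}a_j1\{x\ge a_j\}$. Since $\sum_j(j+1)^22^{-j}=12$, the right side of (4) is at most $a_0\ell(1+206\cdot12)\le2500\sqrt{\ell L}$. Let $\epsilon\to0$. ∎

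The last tool is a simple form of the known fact that random sign polytopes contain a cube [22].

**Lemma 5 (A hard table).** *There is an absolute constant $C_1\ge2$ with the following property. If $\ell,D\ge1$ are integers and $n\ge C_1^\ell D$, then some $Z\in\{\pm1\}^{n\times\ell D}$ satisfies*
$$\min_i(Z\beta)_i\le-\frac{\|\beta\|_1}{2\sqrt D}\qquad\text{for all }\beta\in\mathbb R^{\ell D}.$$

*Proof.* Split $\beta$ into $\ell$ blocks $\beta_j$ of length $D$, and split a uniform sign vector $z$ likewise. The fourth moment of $\langle z_j,\beta_j\rangle$ is at most $3\|\beta_j\|_2^4$. By the Paley–Zygmund inequality and symmetry, with probability at least $3/32$,
$$\langle z_j,\beta_j\rangle\le-\|\beta_j\|_2/2\le-\|\beta_j\|_1/(2\sqrt D).$$
The blocks are independent, so the halfspace $\{z:\langle z,\beta\rangle\le-\|\beta\|_1/(2\sqrt D)\}$ has probability at least $(3/32)^\ell$. Halfspaces have VC dimension at most $\ell D+1$. By Fact 2, some $O(\ell^2D\,11^\ell)$ sign vectors meet all these halfspaces. Use them as the rows of $Z$, repeating rows if necessary. ∎

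### A.3 Main Results

#### Proof of Theorem 1

Fix a client and drop its index. Since $2\theta\le1$, we have $\alpha_t\in[0,2]$. Put $S_t=\sum_{s\le t}\alpha_se_s$. Lemma 3 with $A_t=[K]$ gives (2), and $(\log K)/\theta\le\gamma T/4$. Hence
$$S_t\ge\gamma t-\frac{\gamma T}4+\theta\sum_{s\le t}e_s^2. \tag{6}$$
In particular $S_T\ge3\gamma T/4$, so $\tau$ exists. The increments of $S_t$ are at most $2$, so $S_\tau\le\gamma T/2+2\le3\gamma T/4$. Now (6) gives $\theta\sum_{s\le\tau}e_s^2\le\gamma T$. The vector $a$ has entries $2\theta e_s1\{s\le\tau\}$, and therefore $\|a\|_2^2\le4\theta\gamma T=4m\gamma^2T$.

For the margins we use the usual analysis of exponential weights [4]. The weight of sample $i$ after stage $\tau$ is at most $1$. Together with Hoeffding's lemma, this gives
$$\frac1n\exp\Big(-\eta\sum_{s\le\tau}\alpha_su_i^{(s)}\Big)\le\prod_{s\le\tau}\sum_j\omega_j^{(s)}e^{-\eta\alpha_su_j^{(s)}}\le\exp(-\eta S_\tau+2\eta^2T).$$
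So the margin is at least $S_\tau-(\log n)/\eta-2\eta T\ge\gamma T/2-\gamma T/8-\gamma T/8$. ∎

#### Proof of Theorem 2

Put $\Lambda=\gamma^{-1}\log(1+\gamma\sqrt n)$. By concavity, $\log(1+\sqrt n)\le\Lambda\le\sqrt n$.

**Upper bound.** Let $\mathcal P_k$ be the set of $\omega\in\Delta_n$ orthogonal to all margin vectors that client $k$ has received so far. Call the client *active* while $\mathcal P_k\neq\emptyset$. By Fact 1, an inactive client can be fitted.

Any one client can be made inactive in at most $n$ stages. Give it all the client weight and choose $\omega_k\in\mathcal P_k$. By (1), each reply lies outside the span of its earlier margin vectors. In particular, $T^*\le Kn$.

For the other bound, first run $T$ stages with the weights of Lemma 3 on the active clients and $\theta=1/2$. Each client follows Lemma 4 with $\ell=\min\{T,n\}$. A reply in the span of its earlier margin vectors has edge $0$ and is not counted as a round of its game. At most $\ell$ replies are counted. Thus a client that is still active after $T$ stages has
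$$\sum_t|e_{k,t}|\le R:=C_0\sqrt{\ell\log(en/\ell)}.$$
By Lemma 3, at most $K\exp(R-\gamma T/2)$ clients remain active.

We claim that $R\le\gamma T/4+C\Lambda$ for an absolute constant $C$. If $\gamma\sqrt n\le1$, then $R\le C_0\sqrt n$ and $\Lambda\ge\sqrt n\log2$. Otherwise, put $L'=\log(en\gamma^2)$, so that $1\le L'\le4\gamma\Lambda$. Then
$$\ell\log(en/\ell)=\ell L'+\ell\log\frac1{\gamma^2\ell}\le TL'+\gamma^{-2}.$$
The arithmetic–geometric mean inequality gives $R\le\gamma T/4+(C_0^2L'+C_0)/\gamma$, which proves the claim.

Take $T=\lceil4\gamma^{-1}(C\Lambda+\log(1+\gamma Kn))\rceil$. At most $1/(\gamma n)$ clients remain active, and finishing them one at a time takes at most $1/\gamma$ more stages. Finally, $\log(1+\gamma Kn)\le\log(1+\gamma K)+2\Lambda$ and $\Lambda\ge\log2$. The total is $O((\Lambda+\log(1+\gamma K))/\gamma)$.

**Lower bound, first adversary.** Suppose $r$ clients have so far received only zero vectors. The weak learner gives $\mathbf 1$ to the $\lceil\gamma r\rceil$ heaviest of them and $0$ to the rest of them. All other clients receive $\mathbf 1$. This satisfies (1).

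The new count $r'$ obeys $r'+1/\gamma\ge(1-\gamma)(r+1/\gamma)$. So some client has received only zeros as long as $(1-\gamma)^T(1+\gamma K)>1$. Hence
$$T^*\ge\frac{\log(1+\gamma K)}{2\gamma}. \tag{7}$$

**Lower bound, second adversary.** Let the positive integers $G,\ell,D$ satisfy
$$G\le K,\qquad n\ge C_1^\ell D,\qquad4G\sqrt D\le1/\gamma.$$
Take $Z$ from Lemma 5, with columns $Z_j$, and put $\kappa=1/(2\sqrt D)$. Designate $G$ clients, each with a stock of $\ell D$ replies. Call such a client *open* while its stock is not used up.

At each stage, the heaviest open client receives its next reply. Its $j$th reply is $\frac12(s_jZ_j+\kappa\mathbf 1)$, where the sign $s_j$ is chosen so that $s_j\langle\omega_k,Z_j\rangle\ge0$, as in a resisting oracle [23]. The other open clients receive $0$, and all remaining clients receive $\mathbf 1$. If the open clients have total weight $Q$, the average edge is at least $1-Q+Q\kappa/(2G)\ge\gamma$.

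Consider the client served at stage $G\ell D$. It has received only zeros and its own stock. For any coefficients $\beta$, Lemma 5 applied to $(s_j\beta_j)_j$ gives a sample with margin at most $\frac12(-\kappa\|\beta\|_1+\kappa\sum_j\beta_j)\le0$. Thus $T^*>G\ell D$.

It remains to deduce that $T^*\gtrsim\min\{Kn,\Lambda/\gamma\}$. If $n<C_1$, this follows from (7), whose right side is $\gtrsim\min\{K,1/\gamma\}$. Otherwise take
$$D=\min\Big\{\Big\lfloor\frac n{C_1}\Big\rfloor,\Big\lfloor\frac1{16\gamma^2}\Big\rfloor\Big\},\qquad\ell=\Big\lfloor\log_{C_1}\frac nD\Big\rfloor,\qquad G=\min\Big\{K,\Big\lfloor\frac1{4\gamma\sqrt D}\Big\rfloor\Big\}.$$
These are admissible, and $D\asymp\min\{n,\gamma^{-2}\}$.

- If $n\le\gamma^{-2}$, then $GD\gtrsim\min\{Kn,\sqrt n/\gamma\}\ge\min\{Kn,\Lambda/\gamma\}$.
- If $n>\gamma^{-2}$, then $n/D\ge16n\gamma^2\ge1+\gamma\sqrt n$, so $\ell D\gtrsim\Lambda/\gamma$.

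Together with (7), this proves the theorem. ∎

We record some consequences of (3). It implies $n\ge64$, $\gamma^{-1}\le n^{1/3}$ and $\gamma^{-2}\log K\le n/4$. It also implies $\gamma\sqrt n\ge n^{1/6}$, $\log K\le\log(1+\gamma K)+\log n$ and $\sqrt n/\gamma+K\le2Kn$. So under (3), Theorem 2 reads
$$T^*\asymp\frac{\log n}{\gamma^2}+\frac{\log K}\gamma. \tag{8}$$

#### Proof of Theorem 3: upper bound

If $b<400\log n$, use a common vote. This takes $T^*(1,Kn,\gamma)=O(\log(Kn)/\gamma^2)$ stages. Otherwise, run Algorithm 1 with
$$m=\min\{b/(400\log n),\ 1/(2\gamma)\}.$$
Its number of stages has the required order. We compress the votes by Gaussian perturbation, a device familiar from PAC-Bayes margin bounds [24].

Let $\lambda=\frac\gamma8\sqrt{T/\log n}$ and $\xi\sim\mathcal N(0,I_T)$. Adding $\lambda\xi$ to a vote changes each margin by a centered Gaussian of variance at most $\lambda^2T$. A given margin drops by $\gamma T/4$ or more with probability at most $\exp(-\gamma^2T/(32\lambda^2))=n^{-2}$. By Theorem 1, the vote $\mathbf 1_{\tau_k}+a_k+\lambda\xi$ therefore fits client $k$ with probability at least $1/2$.

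Since $\|a_k/\lambda\|_2^2\le256m\log n$, Lemma 1 shows that $\mathbf 1_{\tau_k}+\lambda\xi$ fits client $k$ with probability at least $n^{-256m}/4$. Draw $J=\lceil4n^{256m}\log(2K)\rceil$ independent copies $\xi_j$. With probability at least $1/2$, every client is fitted by a member of the codebook
$$\{\mathbf 1_\tau+\lambda\xi_j:\ \tau\in[T],\ j\in[J]\}.$$
In particular, such a codebook exists. By (3), $T\le n^3$ and $J\le n^{256m+1}$. The codebook thus has at most $n^{260m}\le2^{400m\log n}\le2^b$ members. ∎

#### Proof of Theorem 3: lower bound

We prove a stronger statement. A *rule* is a function $F:\{\pm1\}^T\to\mathbb R$. It fits a client if $yF(h^{(1)}(X),\dots,h^{(T)}(X))>0$ on all of that client's samples.

**Proposition 1.** *Assume (3), and put $m=\lceil2(b+1)/\log n\rceil$. Suppose that*
$$m\le\frac1{32\gamma},\qquad K\ge n^{20m},\qquad T\le\frac{\log K}{128m\gamma^2}.$$
*Let $\mathcal F$ be a fixed family of rules with $\log|\mathcal F|\le K^{1/4}$. There are data and a randomized $\gamma$-weak learner with $\pm1$-valued models such that, against any booster, the following holds with probability greater than $1/2$. Every list of $2^b$ rules from $\mathcal F$ leaves some client unfitted.*

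*Proof.* Give each client at least $n/3$ samples of each label. Put $\rho=(2m+2)^{-1/2}$ and $\sigma=2\gamma/\rho$, so that $\sigma^2\le16m\gamma^2\le1/2$.

A seed consists of independent signs $s_k$ of mean $\sigma$ and $z_{k,i}$ of mean $\rho$. The corresponding reply is $u_{k,i}=s_kz_{k,i}$. For every query, its average edge has mean $2\gamma$. The weak learner conditions on (1), as in Lemma 2. We first study $T$ independent, unconditioned seeds.

**Stage i) One rule and one unbiased client.** Suppose for now that a client's sign vector $s\in\{\pm1\}^T$ is uniform. Given $s$, the margin patterns $v_i=(u_i^{(t)})_{t\le T}$ of its samples are independent noisy copies of $s$. We adapt the correlation distillation bound of [18].

A rule $F$ errs on a sample with label $y$ exactly when its pattern lies in $A_y=\{v:yF(yv)\le0\}$. The sets $A_{+1}$ and $-A_{-1}$ cover the cube, so some $A_y$ has measure at least $1/2$. For this $y$, let $\pi=\mathsf N_\rho1_{A_y}$. Fact 3 with $p=1/2$ and $p'=-m$ gives $\mathbb E\,\pi(s)^{-m}\le4^m$. Using $e^{-x}\le(m/(ex))^m$ and $m\le n^{1/3}/32$, we obtain
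$$\mathbb P(F\text{ fits})\le\mathbb Ee^{-n\pi(s)/3}\le\Big(\frac{12m}{en}\Big)^m\le n^{-2m/3}\le2^{-b-1}.$$
So a fixed list of $2^b$ rules fails on this client with probability at least $1/2$.

**Stage ii) Restoring the bias.** When the coordinates of $s$ have mean $\sigma$, Lemma 1 shows that the list fails with probability at least
$$\tfrac14(1-\sigma^2)^T\ge\tfrac14e^{-32m\gamma^2T}\ge\tfrac14K^{-1/4}.$$
The clients are independent, so the list fits all of them with probability at most $\exp(-K^{3/4}/4)$.

**Stage iii) All lists and all boosters.** Since $2^b\le n^{m/2}\le K^{1/4}$, there are at most $\exp(K^{1/2})$ lists. Since $T\le n$, we also have $\gamma^{-T}\le\exp(K^{1/2})$. By Lemma 2, in the actual interaction some list fits all clients with probability at most $\exp(2K^{1/2}-K^{3/4}/4)<1/2$. ∎

We now finish the proof of Theorem 3. We have $m\asymp1+b/\log n$, and $T_b^*\ge T^*$. By (8), it remains to show that $T_b^*\gtrsim\log K/(m\gamma^2)$. If $m>1/(32\gamma)$ or $K<n^{20m}$, this already follows from (8).

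Otherwise, apply Proposition 1 with $T=\lfloor\log K/(128m\gamma^2)\rfloor$ to the rules $v\mapsto\operatorname{sign}\langle\beta,v\rangle$. Each is determined by its positive set, a homogeneous halfspace. By Sauer's lemma there are at most $(2^T+1)^T\le\exp(K^{1/4})$ of them. Hence $T_b^*>T$. ∎

#### Proof of Theorem 4

**Part (a).** Take the vector $a_k$ from Theorem 1, which satisfies $\|a_k\|_1^2\le4m\gamma^2T^2$. We may assume $a_k\ne0$. Draw $s=\lceil256m\log n\rceil$ independent indices, choosing $t$ with probability $|a_{k,t}|/\|a_k\|_1$. Let $\hat a_k$ be the average of the corresponding signed basis vectors, multiplied by $\|a_k\|_1$, so that $\mathbb E\hat a_k=a_k$.

By Hoeffding's inequality, replacing $a_k$ with $\hat a_k$ lowers a given margin by $\gamma T/4$ or more with probability at most $\exp(-s/(128m))\le n^{-2}$. So some outcome fits the client.

**Part (b).** By (8), we may assume $\gamma\le1/8$ and $K\ge n^{20}$. We show that $T=\lfloor\log K/(512\gamma^2)\rfloor$ stages do not suffice. Note that $1\le T\le n/4$.

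Take $T$ columns of a Hadamard matrix whose order is the power of two in $[T,2T)$. Let the rows of $Z\in\{\pm1\}^{n\times T}$ be the resulting rows and their negatives, repeated as needed. Orthogonality of the Hadamard columns gives $\min_i(Z\beta)_i\le-\|\beta\|_2$ for every $\beta$.

The seed at stage $t$ consists of independent signs $x_{k,t}$ and $x'_{k,t}$ of mean $4\gamma$. Put $z_k=(x_k+x'_k)/2\in[-1,1]^T$. The weak learner conditions on $\frac12\sum_kq_k^{(t)}z_{k,t}\ge\gamma$, as in Lemma 2, and replies
$$u_k^{(t)}=\tfrac12\big(s_{k,t}Z_t+z_{k,t}\mathbf 1\big).$$
The sign $s_{k,t}$ is chosen so that $s_{k,t}\langle\omega_k^{(t)},Z_t\rangle\ge0$, and so (1) holds.

Let $\Pi$ be the orthogonal projection onto the subspace of allowed votes. Any allowed vote $\beta$ gives some sample of client $k$ a margin of at most $\frac12(-\|\beta\|_2+\langle\beta,\Pi z_k\rangle)$. Hence client $k$ cannot be fitted if $\|\Pi z_k\|_2\le1$.

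Fix $\Pi$ of rank at most $r$, and first let $x,x'$ be independent uniform sign vectors. Since $\mathbb E\|\Pi x\|_2^2\le r$, the vector $\Pi x$ lies in the ball of radius $\sqrt{2r}$ with probability at least $1/2$. Within the range of $\Pi$, this ball can be partitioned into at most $(1+4\sqrt{2r})^r\le(r+1)^{3r}\le K^{1/16}$ cells of diameter at most $1$. The vectors $\Pi x$ and $-\Pi x'$ are independent and identically distributed. By Cauchy–Schwarz, they share a cell with probability at least $K^{-1/16}/4$, and in that case $\|\Pi(x+x')/2\|_2\le1/2$.

By Lemma 1, under unconditioned seeds,
$$\mathbb P\big(\|\Pi z_k\|_2\le\tfrac12\big)\ge\tfrac1{16}K^{-1/8}(1-16\gamma^2)^{2T}\ge\tfrac1{16}K^{-1/4}.$$
The probability that no client has this property is therefore at most $\exp(-K^{3/4}/16)$.

To treat all subspaces at once, divide $[-1,1]^{T\times T}$ into cubes of side at most $1/(2T^{3/2})$. From each cube that contains an orthogonal projection of rank at most $r$, select one. At most $e^{2T^3}\le\exp(K^{1/2})$ projections are selected. Every $\Pi$ is within $1/(2\sqrt T)$ of a selected $\Pi'$ in Frobenius norm, so $\|\Pi z_k\|_2\le\|\Pi'z_k\|_2+1/2$.

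By a union bound and Lemma 2, some subspace of dimension at most $r$ fits all clients with probability at most $\exp(2K^{1/2}-K^{3/4}/16)<1/2$. Thus more than $T$ stages are needed. Together with (8), this gives the bound $\Omega(\log(Kn)/\gamma^2)$. ∎
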